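# EXACT MINIMAX RISK FOR THE VARIANCE FUNCTION IN FIXED DESIGN REGRESSION WITH A ROUGH MEAN

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(t_i)+\varepsilon_i$, $1\le i\le n$, be observed on a regular fixed design in $[0,1]$, with independent errors of variance $V(t_i)$. The functions $g$ and $V$ belong to given Hölder balls of orders $\alpha\in(0,1]$ and $\beta>0$, and $V$ is bounded. The errors are either normal or restricted only by a bound on $\operatorname{Var}(\varepsilon_i^2)$. We determine the asymptotic minimax risk for $V$, including its constant, in the uniform norm on a compact subinterval of $(0,1)$. For $\alpha<\beta/(4\beta+2)$ the constant is the value of a moment problem whose order increases as $\alpha$ decreases. For normal errors and $\alpha<\beta/(8\beta+2)$, no estimator quadratic in the data attains it.

*Key words and phrases.* Heteroscedasticity, exact minimax constant, uniform convergence, difference-based estimators, moment problem, finitely dependent sequences.

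## 1. Introduction

The subject of this paper is the estimation of the variance function $V$ in the model
$$Y_i=g(t_i)+\varepsilon_i,\qquad E\varepsilon_i=0,\qquad E\varepsilon_i^2=V(t_i),\qquad 1\le i\le n. \tag{1.1}$$
The design is fixed, the errors are independent, and $g$ and $V$ have Hölder smoothness $\alpha$ and $\beta$.

Müller and Stadtmüller (1987, Theorem 3.1) smoothed squared differences of the observations. They obtained the almost sure uniform rate $(\log n/n)^{\beta/(2\beta+1)}$ on compact subintervals of $(0,1)$. Their theorem requires $\alpha\ge1/4$, $\beta\ge1/2$ and bounded error moments of an order exceeding $8+4/\beta$.

Our aim is to find the smallest possible uniform error, up to a factor $1+o(1)$, for all $\alpha\in(0,1]$ and $\beta>0$. We do this under a fourth moment bound, and also for normal errors, when the constants defining the model are known (Theorem 3.1). The estimator attains the corresponding rate almost surely.

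The main case is that of a rough mean, $\alpha<\beta/(4\beta+2)$. Between neighboring design points $g$ can fluctuate by $\delta\asymp n^{-\alpha}$, and so imitate a change of order $\delta^2$ in $V$. Such a change extends over $N\asymp n\delta^{2/\beta}$ observations. These observations reveal the $j$th order moments of the fluctuations when $N\delta^{2j}$ is large. We prove that the minimax risk is asymptotically half the largest variance which the mean can imitate in all the moments so revealed.

The closest earlier result is that of Wang, Brown, Cai and Levine (2008). They found the order $\max(n^{-4\alpha},n^{-2\beta/(2\beta+1)})$ of the pointwise and integrated squared risks, using first differences and a prior with independent, moment matched values of $g$. In the rough case, apart from a sequence of critical values of $\alpha$, we obtain the constants for these two risks in the interior as well (Theorem 4.1). Neither first differences nor independent priors suffice for this in general. Further rate results are due to Brown and Levine (2007) and Cai and Wang (2008). Random designs lead to different rates; see Shen, Gao, Witten and Han (2020) and, for constant variance, Aronow and Lopatto (2026). Brutsche and Riepl (2026) obtain sharp constants for testing constant volatility.

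Exact uniform risks for a regression function go back to Korostelev (1993) and Donoho (1994), and were extended to nonuniform designs by Bertin (2004) and Gaïffas (2007). For $\alpha\ge\beta/(4\beta+2)$ we combine their method with the robust mean of Catoni (2012). In the rough case we deconvolve moments at a trial value of the variance, an idea used for normal mixtures by Lindsay (1989). Kotekal (2024) uses higher cumulants to estimate a constant variance in the presence of bounded means. The principal new step here is a lower bound which turns solutions of the moment problem into finitely dependent priors, with an arbitrarily small loss in the Hölder constant.

Section 2 introduces the moment problem. Section 3 contains the main theorem, and Section 4 two applications. The general results on finitely dependent sequences needed for the lower bound are proved in Section 5.

## 2. The variance hidden by a rough mean

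The design is given by $\int_0^{t_i}f=(i-1)/(n-1)$, where $f$ is a positive continuous density on $[0,1]$. With $l$ the largest integer less than $\beta$, put
$$[u]_\beta=\sup_{s\ne t}\frac{|u^{(l)}(s)-u^{(l)}(t)|}{|s-t|^{\beta-l}}.$$
Fix $\alpha\in(0,1]$ and $\beta,L,M,B>0$.

**ASSUMPTION A.** In (1.1) the errors are independent, $[g]_\alpha\le L$, and $V$ belongs to $\Sigma=\{V:0\le V\le B,\ [V]_\beta\le M\}$.

**ASSUMPTION B.** The error laws range over one of two classes.

- **(F)** All laws with $\operatorname{Var}(\varepsilon_i^2)\le\kappa$, for a given $\kappa>0$. They may vary with $i$ and $n$. We set $r=2$.
- **(N)** The normal laws. We set $\kappa=2B^2$ and $r=\infty$.

Let $\mathcal P_k$ consist of the polynomials of total degree at most $k$ which have degree at most $r$ in each variable. Let $\mathcal P_k^0$ be the subspace of those unchanged when the same constant is added to all variables.

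For a vector $w$ put $H_w=\exp(\frac12\sum_iw_i\partial_i^2)$; a scalar subscript stands for a constant vector. These operators preserve both spaces, and $H_wH_{w'}=H_{w+w'}$. Suppose $e_i$ are independent and centered with variances $w_i$, and normal in case (N). Checking monomials gives
$$EP(x+e)=H_wP(x),\qquad P\in\mathcal P_k. \tag{2.1}$$

For a finite or infinite sequence put $[x]=\sup_{i\ne j}|x_i-x_j|/|i-j|^\alpha$, and let
$$\Lambda_m=\{x\in\mathbb R^m:x_1=0,\ [x]\le1\}.$$
For even $k\ge2$, let $D_{k,m}$ be the supremum of the $v\ge0$ for which there are random vectors $X,X'$ in $\Lambda_m$ with
$$EP(X)=E\,H_vP(X')\qquad\text{for all }P\in\mathcal P_k^0. \tag{2.2}$$
Thus $X$ imitates $X'$ plus white noise of variance $v$. The numbers $D_{k,m}$ are nonincreasing in $k$ and in $m$. Define
$$D_k=\lim_{m\to\infty}D_{k,m}.$$
This number depends only on $k$, $\alpha$ and the error class. By rescaling $X$ and $X'$, we see that (2.2) is solvable for every $m$ whenever $0\le v<D_k$.

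**LEMMA 2.1.** *Let $\alpha<1/4$ and let $k\ge2$ be even.*

(i) *$D_2$ is the same for both classes, $1/4<D_2<0.41$, and $D_2\to1/4$ as $\alpha\to0$.*

(ii) *In case* (F), *$1/4\le D_k\le D_2$.*

(iii) *In case* (N), *$1/(8k)\le D_k\le 1/(2(k-1))$.*

**PROOF.** In constructing solutions we may ignore the normalization $x_1=0$. Independent symmetric $X_i=\pm1/2$ and $X'=0$ give (ii).

The sample variance $s^2(x)$ satisfies $H_vs^2=s^2+v$. Hence
$$D_2\le\max_{\Lambda_m}s^2\le \tfrac14m(m-1)^{2\alpha-1},$$
so $\limsup_{\alpha\to0}D_2\le1/4$. For $m=3$, inspection of the vertices of $\Lambda_3$ gives the maximum $\{1+4^\alpha+(2^\alpha-1)^2\}/6<0.41$.

For the strict lower bound, let $(S_i)$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $ES_0S_1=-\epsilon$. Put
$$X_i=\tfrac12S_i+\tfrac\epsilon4(S_{i-1}+S_i+S_{i+1}+S_{i-1}S_iS_{i+1}).$$
The second term equals $\epsilon S_i$ if the three signs agree, and is zero otherwise. Thus $[X]\le1$ if $1+2\epsilon\le2^\alpha$.

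The first order contributions to the covariance at lag one cancel. The covariance sequence is therefore $\frac14(1+\epsilon)\mathbf 1_{\{0\}}+O(\epsilon^2)$ in $\ell_1$. Subtract $v\mathbf 1_{\{0\}}$, where $v=1/4+\epsilon/8$. By the binomial series, the remainder has a symmetric convolution square root of $\ell_1$ norm $O(\epsilon^{1/2})$. Let $X'$ be the moving average of independent signs with these coefficients. For small $\epsilon$ we have $[X']\le1$, and (2.2) holds with $k=2$. This proves (i).

For (iii), let $\xi_i$ be independent with the Gauss–Hermite law on $k/2+1$ nodes. This law is symmetric and has standard normal moments through order $k+1$. Its nodes are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries $1,\dots,\sqrt{k/2}$, so $|\xi_i|\le\sqrt{2k}$. Taking $X=\xi/\sqrt{8k}$ and $X'=0$ gives the lower bound.

For the upper bound, let $Z$ be standard normal. Integration by parts gives
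$$E(a+sZ)^k=aE(a+sZ)^{k-1}+(k-1)s^2E(a+sZ)^{k-2},$$
and the first term on the right is nonnegative. Under (2.2), the variable $U=X_1-X_2\in[-1,1]$ therefore satisfies
$$EU^{k-2}\ge EU^k\ge2v(k-1)EU^{k-2}.$$
Since $EU^{k-2}>0$ when $v>0$, the bound follows. □

## 3. The exact risk in the uniform norm

**3.1. Main result.** Let $I\subset(0,1)$ be a compact interval of positive length. Put $f_*=\min_If$ and $\|u\|_I=\sup_I|u|$, and let
$$\mathcal R_n=\inf_{\hat V}\sup E\|\hat V-V\|_I.$$
Here and below, an unmarked supremum is over all models satisfying Assumptions A and B, for the chosen error class.

We use the following facts from optimal recovery [Donoho (1994), Leonov (1997); see Appendix A of the preprint version of Gaïffas (2007)]. Among functions on $\mathbb R$ with $[\varphi]_\beta\le1$ and $\|\varphi\|_2\le1$, the value at zero is maximized by a compactly supported $\varphi$. The kernel $K=\varphi/\int\varphi$ satisfies
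$$b_K+\|K\|_2=\varphi(0),\qquad b_K=\sup_{[u]_\beta\le1}\Big|\int Ku-u(0)\Big|. \tag{3.1}$$

Set $\alpha_k=\beta/(2k\beta+2)$ for $k=2,4,\dots$, and define
$$\psi_n=\begin{cases}\displaystyle\varphi(0)M^{1/(2\beta+1)}\left(\frac{2\kappa\log n}{(2\beta+1)nf_*}\right)^{\beta/(2\beta+1)},&\alpha\ge\alpha_2,\\[3mm] \tfrac12D_kL^2(nf_*)^{-2\alpha},&\alpha_{k+2}\le\alpha<\alpha_k.\end{cases}$$

**THEOREM 3.1.** *Under Assumptions* A *and* B, *for every $\alpha\in(0,1]$ and $\beta>0$,*
$$\mathcal R_n/\psi_n\to1.$$
*For each $\eta>0$ there are a constant $C$ and an estimator $\hat V$ with values in $[0,B]$, depending on $f$ and the constants of the model, such that*
$$\sup P\{\|\hat V-V\|_I>(1+\eta)\psi_n\}\to0, \tag{3.2}$$
$$\sup P\{\|\hat V-V\|_I>C\psi_n\}=O(n^{-2}). \tag{3.3}$$
*If $\alpha<\alpha_2$, the left side of* (3.2) *is also $O(n^{-2})$.*

**REMARKS.** (i) By the Borel–Cantelli lemma, $\|\hat V-V\|_I=O(\psi_n)$ almost surely, whatever the dependence between samples of different sizes. Since $\alpha_2<1/4$, the rate of Müller and Stadtmüller is thus attained with four moments, for every $\beta>0$ and for a larger range of $\alpha$.

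(ii) For normal errors the constant jumps at $\alpha_4$, because $D_4\le1/6<1/4<D_2$. We have no closed form for $D_k$. We do not claim a strict jump at every $\alpha_k$, nor at any particular $\alpha_k$, $k\ge4$, in case (F).

**3.2. The estimator and the upper bound.** Let $\rho(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. The next lemma is Catoni's argument.

**LEMMA 3.1.** *Let $U_b$ be independent with $\sum EU_b^2\le s^2$. For $x>0$ and $\theta=\sqrt{2x}/s$,*
$$P\Big\{\Big|\theta^{-1}\sum\rho(\theta U_b)-\sum EU_b\Big|>s\sqrt{2x}\Big\}\le2e^{-x}.$$

**PROOF.** Since $e^{\pm\rho(u)}\le1\pm u+u^2/2$, we have
$$E\exp\Big\{\pm\sum\rho(\theta U_b)\Big\}\le\exp\Big\{\pm\theta\sum EU_b+\theta^2s^2/2\Big\}.$$
Apply Markov's inequality. □

We call $\theta^{-1}\sum\rho(\theta U_b)$ the *robust sum at level $x$*. In each use, $s$ is computed from the known constants. All bounds below are uniform over the model and hold for large $n$.

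Fix $m\ge2$ and a compact interval $I'\subset(0,1)$ containing $I$ in its interior. Put $f_0=\min_{I'}f$. Divide the observations into consecutive groups of size $m+2$. Let $\tilde S_b$ be the sample variance of the first two observations in group $b$. The other $m$ observations form *block* $b$, with sample variance $S_b$.

Let $J_b$ run from the first design point of group $b$ to the first of group $b+1$. For $h\asymp\psi_n^{1/\beta}$ and $t\in I'$ put
$$w_b(t)=h^{-1}\int_{J_b}K((u-t)/h)\,du.$$
Then $\sum w_b=1$ and $\sum|w_b|\le\|K\|_1$. By the Cauchy–Schwarz inequality, $\sum w_b^2\le C/(nh)$, and more precisely
$$\sum w_b(t)^2\le\frac{(m+2)\|K\|_2^2}{(n-1)f_0h},\qquad t\in I. \tag{3.4}$$
For $u\in J_b$ we have $|ES_b-V(u)|\le C(n^{-2\alpha}+n^{-(\beta\wedge1)})$. Hence
$$\Big|\sum w_b(t)ES_b-V(t)\Big|\le b_KMh^\beta+Cn^{-2\alpha}+o(\psi_n), \tag{3.5}$$
and the same holds for $\tilde S_b$.

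*The initial estimate.* Take $h=\psi_n^{1/\beta}$. At each point of $I'\cap n^{-1}\mathbb Z$, form the robust sum of the $w_b(t)\tilde S_b$ at level $3\log n$. Choose, measurably, an element $W$ of the compact set $\Sigma$ closest to these values in maximum norm.

Both $n^{-2\alpha}$ and $(\log n/(nh))^{1/2}$ are $O(\psi_n)$. Between adjacent grid points, members of $\Sigma$ vary by $o(\psi_n)$. Lemma 3.1 and (3.5) therefore show that, for some $C_0$, the event
$$\Omega_n=\{\|V-W\|_{I'}\le C_0\psi_n\}$$
has probability at least $1-2n^{-2}$. The blocks are independent of $W$. We condition on $W$ and assume that $\Omega_n$ occurs.

Put $U=V-W$, and divide $I$ into cells of length of order $\psi_n^{1/\beta}/\log n$. The oscillation of $U$ on each cell is $o(\psi_n)$. For $\beta\le1$ this follows from $[U]_\beta\le2M$. For $\beta>1$ it follows from the interpolation inequality
$$\|U'\|_{I'}\le C(h^{-1}\|U\|_{I'}+h^{\beta-1}[U]_\beta).$$

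We shall construct an estimate $\hat U(c)$ at the center $c$ of each cell. Truncate it to $[-C_0\psi_n,C_0\psi_n]$, and on that cell let $\hat V$ be $W+\hat U(c)$ truncated to $[0,B]$. This ensures (3.3). For (3.2) it remains to bound $\max_c|\hat U(c)-U(c)|$.

*The case $\alpha\ge\alpha_2$.* Now take
$$h=\left(\frac{2\kappa\log n}{(2\beta+1)M^2nf_*}\right)^{1/(2\beta+1)},\qquad\text{so that }\psi_n=\varphi(0)Mh^\beta. \tag{3.6}$$
Let $\hat U(c)$ be the robust sum of the $w_b(c)(S_b-W(c))$ at level $x=(1+1/m)\log n/(2\beta+1)$.

Up to a term tending to zero in $L_2$,
$$S_b=\frac1m\sum\varepsilon_i^2-\frac1{m(m-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_j,$$
and the two sums are uncorrelated. Thus, when $w_b(c)\ne0$,
$$E(S_b-W(c))^2\le\frac\kappa m+\frac{2B^2}{m(m-1)}+o(1).$$
Take $m$ large and $I'$ close to $I$. By (3.4), Lemma 3.1 then applies with $s\sqrt{2x}\le(1+\eta/2)\|K\|_2Mh^\beta$. The number of cells is $o(e^x)$, and $n^{-2\alpha}=o(\psi_n)$. A union bound, (3.5) and (3.1) give (3.2).

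*The case $\alpha_{k+2}\le\alpha<\alpha_k$.* Put $\delta=L((n-1)f_0)^{-\alpha}$ and $u=U(c)/\delta^2$. Then $|u|\le C_1$ for a known constant $C_1$. The cell contains $N\asymp n^{1-2\alpha/\beta}/\log n$ complete blocks.

For such a block let $\mathbf Y_b,\mathbf W_b,\mathbf U_b$ be the vectors of values of $Y,W,U$. The values of $g/\delta$, minus the first of them, form a vector $x_b\in\Lambda_m$. For $P$ in a fixed basis of $\mathcal P_k^0$ define
$$T_b(P)=(H_{-\mathbf W_b/\delta^2}P)(\mathbf Y_b/\delta).$$
By translation invariance and (2.1),
$$ET_b(P)=H_{\mathbf U_b/\delta^2}P(x_b)=H_uP(x_b)+o(1).$$
As a polynomial in the errors, $T_b(P)$ belongs to $\mathcal P_k$ and has coefficients $O(\delta^{-k})$. Hence $ET_b(P)^2\le C\delta^{-2k}$. In case (F) this uses only independence and fourth moments.

Let $\hat\lambda(P)$ be the robust sum of the $T_b(P)/N$ at level $3\log n$. With probability $1-O(n^{-2})$, simultaneously for all cells and basis elements, its deviation from $\sum ET_b(P)/N$ is
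$$O\big(\delta^{-k}(\log n/N)^{1/2}\big)=o(1),$$
because $2\alpha(k+1/\beta)<1$. On this event the vector $\hat\lambda$ is within $o(1)$ of the compact set
$$\mathcal M(u)=\Big\{\Big(\int H_uP\,d\mu\Big)_P:\ \mu\text{ a probability measure on }\Lambda_m\Big\}.$$

If $\mathcal M(u')$ meets $\mathcal M(u'')$, then $|u'-u''|\le D_{k,m}$, by the group property of $H$. By compactness there is $\gamma>0$ such that these sets are at distance at least $\gamma$ whenever $u',u''\in[-C_1,C_1]$ and $|u'-u''|\ge D_{k,m}+1/m$. Consequently the set
$$\{u'\in[-C_1,C_1]:\operatorname{dist}(\hat\lambda,\mathcal M(u'))\le\gamma/3\}$$
contains $u$ and has diameter at most $D_{k,m}+1/m$.

Let $\hat U(c)$ be $\delta^2$ times the midpoint of its extreme points, or zero if the set is empty. The error is at most $\frac12\delta^2(D_{k,m}+1/m)$. For $m$ large and $I'$ close to $I$, this gives (3.2) with the bound $O(n^{-2})$.

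In both cases, (3.2), (3.3) and the boundedness of $\hat V$ imply $\limsup\mathcal R_n/\psi_n\le1$.

**3.3. The lower bound.** Fix $0<\kappa_0<\kappa$. We use a family $\pi(\mu,V)$ of laws with mean $\mu$ and variance $V$, for $(\mu,V)$ near $(0,V_0)$.

- In case (N) it is the normal family, and $2V_0^2=\kappa_0$.
- In case (F), take $V_0=B/2$ and $a^2=V_0+\kappa_0/V_0$. The law has masses $(\mu^2+V\pm a\mu)/(2a^2)$ at $\pm a$, and the remaining mass at zero.

Near $(0,V_0)$ the centered laws satisfy Assumption B. At that point the Fisher information for $V$ is $1/\kappa_0$ in both cases.

We choose disjoint windows with centers $c_j\in I$. Outside the windows, $V=V_0$ and $g(t_i)=0$. Independently in each window, a fair bit selects one of two hypotheses, under which the data in that window have laws $P_{j0}$ and $P_{j1}$. Write $a_j=\int\min(dP_{j0},dP_{j1})$.

Suppose that the two values of $V(c_j)$ differ by at least $2d$. An estimate with error less than $d$ then recovers every bit, which has probability at most $\prod_j(1-a_j/2)$. Thus
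$$\sum_ja_j\to\infty\quad\text{implies}\quad\mathcal R_n\ge(1-o(1))d. \tag{3.7}$$

*The case $\alpha\ge\alpha_2$.* Let $g=0$, take $h$ from (3.6), and let
$$V(t)=V_0+\sum_j\pm(1-\eta)Mh^\beta\varphi((t-c_j)/h).$$
The $c_j$ have spacing $Ah$ and fill a fixed subinterval of $I$. For a large constant $A$ we have $V\in\Sigma$. Choose $\kappa_0$ and the subinterval so that $(1-\eta)\kappa\max f<\kappa_0f_*$, the maximum being over that subinterval. Riemann approximation gives
$$\frac1{2\kappa_0}\sum_{t_i\text{ in window }j}(V(t_i)-V_0)^2\le\frac{(1-\eta)\log n}{2\beta+1}.$$

Under $V\equiv V_0$, the log likelihood ratio of either hypothesis has mean $-(1+o(1))$ times the left side, and variance $O(\log n)$. By Chebyshev's inequality, both likelihood ratios exceed $n^{-(1-\eta/2)/(2\beta+1)}$ with probability at least $1/2$. So $a_j\ge\frac12n^{-(1-\eta/2)/(2\beta+1)}$. The number of windows is of order $1/h$, and (3.7) applies with $d=(1-\eta)\psi_n$. Let $\eta\downarrow0$.

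*The case $\alpha_{k+2}\le\alpha<\alpha_k$.* Here $k\alpha<1/2$. For $0<v<D_k$ and small $\eta$, take the bounded sequences $G,G'$ of Theorem 5.1, with independent copies for different windows.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1+\eta,1-\eta]$. Put
$$h=An^{-2\alpha/\beta},\qquad\chi_j(t)=\chi((t-c_j)/h),\qquad\delta_j=\frac{L(nf(c_j))^{-\alpha}}{1+2\eta}.$$
On the window $(c_j-h,c_j+h)$ the two hypotheses are
$$\begin{aligned}g(t_i)&=\delta_j\chi_j(t_i)G_i,& V&=V_0;\\ g(t_i)&=\delta_j\chi_j(t_i)G_i',& V&=V_0+v\delta_j^2\chi_j^2.\end{aligned} \tag{3.8}$$
For a large constant $A$, every resulting $V$ belongs to $\Sigma$.

Since $nh\to\infty$, we have
$$\delta_j|\chi_j(s)-\chi_j(t)|\le C(nh)^{-\alpha}|s-t|^\alpha=o(1)|s-t|^\alpha.$$
As $[G],[G']\le1+\eta$, the Hölder quotient of $g$ at two design points in the same window is at most $L(1+\eta)/(1+2\eta)+o(1)$. At all other pairs of design points it is $o(1)$. Hence $\min_i\{g(t_i)+L|t-t_i|^\alpha\}$ extends $g$ to a function satisfying Assumption A.

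A window contains $N\asymp nh$ observations, and
$$N\delta_j^{2k+4}\asymp n^{1-2\alpha(k+2+1/\beta)}.$$
Apply Lemma 5.4 with $X_i=\chi_j(t_i)G_i$, $X_i'=\chi_j(t_i)G_i'$ and $u_i=v\chi_j(t_i)^2$. Uniformly in $j$,
$$\liminf a_j>0,\qquad\text{and}\qquad a_j\to1\ \text{ if }\alpha>\alpha_{k+2}. \tag{3.9}$$
Fill with windows a fixed subinterval of $I$ on which $f\le(1+\eta)f_*$. Their number tends to infinity, so (3.7) applies with $d=\frac12v\min_j\delta_j^2$. Letting $\eta\downarrow0$ and $v\uparrow D_k$ completes the proof of Theorem 3.1. □

## 4. Applications

**4.1. Pointwise and integrated squared error.** Away from the critical values $\alpha_k$, the same constant governs the losses studied by Wang, Brown, Cai and Levine.

**THEOREM 4.1.** *Let Assumptions* A *and* B *hold with $\alpha_{k+2}<\alpha<\alpha_k$ for an even $k\ge2$. Put $\psi_n(t)=\frac12D_kL^2(nf(t))^{-2\alpha}$. Then, for each $t\in(0,1)$,*
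$$\inf_{\hat V}\sup E(\hat V(t)-V(t))^2\sim\psi_n(t)^2,$$
*and*
$$\inf_{\hat V}\sup E\int_I(\hat V-V)^2\sim\int_I\psi_n(t)^2\,dt.$$

**PROOF.** For the upper bounds, apply Theorem 3.1 to a short interval around $t$, or to each interval of a fine fixed partition of $I$. The exceptional events contribute $O(n^{-2})$.

For the lower bounds use (3.8). At a point where $\chi_j=1$, the Bayes squared error is at least $a_j(v\delta_j^2/2)^2$, and $a_j\to1$ by (3.9). For the first assertion take one window centered at $t$. For the second, fill $I$ with adjacent windows, so that $\chi_j=1$ on a proportion at least $1-\eta$ of each. Let $\eta\downarrow0$ and $v\uparrow D_k$. □

**4.2. The loss incurred by quadratic estimators.** Call $\hat V$ *quadratic* if each $\hat V(t)$ is a polynomial of degree at most two in the observations, with nonrandom coefficients. This covers linear smoothers of squared differences of any order, and of squared residuals from a linear fit, when the tuning parameters are nonrandom.

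**THEOREM 4.2.** *Under Assumptions* A *and* B *with $\alpha<\alpha_2$, every sequence of quadratic estimators satisfies*
$$\sup E\|\hat V-V\|_I\ge(1-o(1))\tfrac12D_2L^2(nf_*)^{-2\alpha}.$$
*In case* (N), *if $\alpha_{k+2}\le\alpha<\alpha_k$ with $k\ge4$, the ratio of its maximal risk to $\mathcal R_n$ therefore has lower limit at least $(k-1)/2$.*

**PROOF.** Use (3.8) with the sequences given by Theorem 5.1 for $k=2$, and with one window centered at a minimizer $c$ of $f$ on $I$. The check of Assumption A needs only $\alpha<\alpha_2$. The observations have the same first and second moments under the two mixtures, so $E\hat V(c)$ is the same under both. The two values of $V(c)$ differ by $v\delta_1^2$, so one of the mean absolute errors is at least $v\delta_1^2/2$. Let $\eta\downarrow0$ and $v\uparrow D_2$. The last assertion follows from Lemma 2.1. □

**REMARK.** Smoothed first differences lose in case (F) as well. Take $f\equiv1$, constant $V$ and $g(t_i)=\frac12(-1)^iL(n-1)^{-\alpha}$. Any weighted average of the $(Y_{i+1}-Y_i)^2/2$ then has bias $\frac12L^2(n-1)^{-2\alpha}$. For $\alpha<\alpha_2$ this exceeds $2.4\,\psi_n$.

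## 5. Finitely dependent sequences with matching moments

Throughout this section $k\ge2$ is even, $k\alpha<1/2$ and $0<v<D_k$. The sequence $\xi$ consists of the independent Gauss–Hermite variables from Lemma 2.1, and is independent of everything else.

We write $X\equiv X'$ if $EP(X)=EP(X')$ for all $P\in\mathcal P_k$. A random vector $X$ is *symmetric* if $X$ and $-X$ have the same law. A sequence is *$w$-dependent* if, for every $i$, its entries up to $i$ are independent of those beyond $i+w$.

Given a norm on $\mathbb R^m$, let $\|P\|$ be the supremum of $|P|$ on its unit ball. Let $P$ have degree at most $k$. By interpolation along lines through zero and by polarization, its homogeneous parts and their symmetric multilinear forms have norms at most $C_k\|P\|$. In particular, the suprema of $|P|$ on two balls centered at zero are comparable, with constants depending only on $k$ and the radii. These constants do not depend on the dimension or on the norm.

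We first show that approximate agreement of moments can be made exact.

**LEMMA 5.1.** *For $A,\eta>0$ there is $\epsilon=\epsilon(k,A,\eta)>0$ with the following property, for every $m$ and every norm on $\mathbb R^m$. Suppose that $\|X\|,\|X'\|\le A$ and*
$$|EP(X)-EP(X')|\le\epsilon\|P\|,\qquad P\in\mathcal P_k.$$
*Then there are random vectors $\zeta,\zeta'$ of norm at most $\eta$, independent of $X,X'$, with $X+\zeta\equiv X'+\zeta'$. If $X$ and $X'$ are symmetric, $\zeta$ and $\zeta'$ can be taken symmetric.*

**PROOF.** As the laws of $\zeta$ and $\zeta'$ vary, the functionals $P\mapsto EP(X+\zeta)$ and $P\mapsto EP(X'+\zeta')$ fill two compact convex sets. Suppose that these are disjoint. Separating them and subtracting a constant, we find $P\in\mathcal P_k$ with
$$p(y):=EP(X+y)<0<EP(X'+y),\qquad\|y\|\le\eta.$$
The polynomial $P(\cdot+y)$ belongs to $\mathcal P_k$ and has norm at most $C\|P\|$. Hence $|p(y)|\le C\epsilon\|P\|$ for $\|y\|\le\eta$, and so $\|p\|\le C\epsilon\|P\|$.

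On the other hand, $p=(\mathrm{Id}+\mathcal N)P$, where $\mathcal NQ=EQ(X+\cdot)-Q$. The operator $\mathcal N$ has norm at most $C$ and lowers the degree. Therefore $P=\sum_{j\le k}(-\mathcal N)^jp$, and $\|P\|\le C\epsilon\|P\|$. All constants depend only on $k,A,\eta$, so this is impossible for small $\epsilon$.

In the symmetric case, multiply $\zeta$ and $\zeta'$ by independent random signs. □

The solutions of (2.2) may grow with $m$, and they match only translation invariant polynomials. The next lemma removes both defects. We use Grothendieck's inequality [see Pisier (2012)]: for Euclidean vectors $p_i,q_j$ and an absolute constant $C$,
$$\Big|\sum b_{ij}\langle p_i,q_j\rangle\Big|\le C\max_i|p_i|\max_j|q_j|\sup_{|s_i|,|s'_j|\le1}\Big|\sum b_{ij}s_is'_j\Big|.$$

**LEMMA 5.2.** *For each $\eta>0$ there is $R<\infty$ such that, for every $m$, there are symmetric random vectors $X,X'$ in $\mathbb R^m$ with*
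$$[X],[X']\le1+\eta,\qquad\|X\|_\infty,\|X'\|_\infty\le R,\qquad X\equiv X'+\sqrt v\,\xi.$$

**PROOF.** Assume $\eta\le1$. For integers $p,J$ put $p_l=2^lp$, $1\le l\le J$, and define maps from $\mathbb R^{m+p_J}$ to $\mathbb R^m$ by
$$(\Phi_lx)_i=p_l^{-1}\sum_{j=i+1}^{i+p_l}x_j,\qquad\Phi=J^{-1}\sum_l\Phi_l.$$
In expressions such as $x-\Phi x$, the first term is restricted to its first $m$ coordinates.

Let $[x]\le1$. An increment of $x-\Phi_lx$ at lag $d$ is at most $d^\alpha+dp_l^{\alpha-1}$ if $d\le p_l$, and at most $2p_l^\alpha$ otherwise. Summing geometric series gives
$$[x-\Phi x]\le1+C_\alpha/J,\qquad\|x-\Phi x\|_\infty\le R_0:=p_J^\alpha. \tag{5.1}$$
Fix $J$ with $C_\alpha/J\le\eta/2$. Let $X_0,X_0'$ solve (2.2) in dimension $m+p_J$, and put $R_1=R_0+\sqrt{2k}$. We claim that, for $P\in\mathcal P_k$,
$$\big|EP(X_0-\Phi X_0)-EP(X_0'-\Phi X_0'+\sqrt v\,\xi)\big|\le C_kR_1^kp^{-1/2}\|P\|_\infty, \tag{5.2}$$
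where $\|P\|_\infty$ is the polynomial norm belonging to the maximum norm.

It suffices to treat a homogeneous $P(y)=\sum c_{i_1\dots i_s}y_{i_1}\cdots y_{i_s}$ with symmetric coefficients. Let $T$ be its multilinear form. Define
$$Q(y,x)={\sum_{\mathbf i,\mathbf j}}^{*}c_{\mathbf i}\prod_{t=1}^sa(i_t,j_t),\qquad a(i,j)=\Phi_{ij}(y_i-x_j).$$
The star requires $j_t\ne j_{t'}$ and $j_t\ne i_{t'}$ for all $t\ne t'$. Note also that $\Phi_{ii}=0$. In each nonzero term, therefore, the index $j_t$ occurs only once.

It follows that $x\mapsto Q(x,x)$ belongs to $\mathcal P_k^0$. It also follows that independent centered noise at the indices $j_t$ disappears on taking expectations. Thus (2.2) gives
$$EQ(X_0,X_0)=EQ(X_0'+\sqrt v\,\xi,X_0'). \tag{5.3}$$

Without the star, the sum defining $Q$ is $P(y-\Phi x)$. For both pairs of arguments in (5.3),
$$\sum_j|a(i,j)|\le R_1,\qquad\sum_ja(i,j)^2\le R_1^2/p.$$
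Order the forbidden coincidences, and classify each omitted term by the first one that occurs. Express the absence of each earlier coincidence by $\mathbf 1\{i\ne j\}=1-E\,s_is_j$, using a fresh sequence of independent signs. These signs can be absorbed into the factors $a$.

Hence $|P(y-\Phi x)-Q(y,x)|$ is at most $C_k$ times the largest modulus of a sum in which just one coincidence is imposed and the factors are arrays $a_t$ with $|a_t|=|a|$. After summing over the $j$'s, such a sum has the form
$$\sum_{i,i'}T(e_i,e_{i'},z_3,\dots,z_s)\langle u_i,u'_{i'}\rangle,\qquad\|z_t\|_\infty\le R_1,$$
where the $e_i$ are coordinate vectors and $u_i=a_t(i,\cdot)$. For the coincidence $j_t=j_{t'}$ we have $u'_{i'}=a_{t'}(i',\cdot)$. For $j_t=i_{t'}$ we have $u'_{i'}=e_{i'}\sum_ja_{t'}(i',j)$. In both cases $|u_i|\le R_1p^{-1/2}$ and $|u'_{i'}|\le R_1$. Grothendieck's inequality and (5.3) prove (5.2).

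Since $k\alpha<1/2$, the factor $R_1^kp^{-1/2}$ tends to zero as $p\to\infty$. Consider the norm
$$\|y\|_*=\max([y],\|y\|_\infty/R_0).$$
It is at most $2\|y\|_\infty$, so $\|P\|_\infty\le C_k\|P\|_*$. By (5.1), both random vectors in (5.2) have $*$-norm at most $2+2\sqrt{2k}$, whatever $p$ and $m$ are.

For one sufficiently large $p$, Lemma 5.1 therefore supplies corrections of $*$-norm at most $\eta/2$, for every $m$. Add them to $X_0-\Phi X_0$ and $X_0'-\Phi X_0'$, and multiply the results by independent random signs. The assertion holds with $R=2R_0$. □

To join independent copies of these vectors, we must damp them near each junction. The following estimate shows that damping at a random position has little effect on moments. The logarithm arises as it does for the triangular projection of Kwapień and Pełczyński (1970).

**LEMMA 5.3.** *Split the coordinates into consecutive, possibly empty, cells numbered $0,\dots,J+1$, where $J\ge2$. For $1\le c\le J$, let $y^c$ and $z^c$ both agree with a fixed vector $a$ before cell $c$, and with a fixed vector $a'$ after it. If all entries are bounded by $A$, then*
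$$\sum_{c=1}^J|P(y^c)-P(z^c)|\le C_{k,A}(\log J)^k\|P\|_\infty,\qquad P\in\mathcal P_k.$$

**PROOF.** Let $u(i)$ be the cell containing $i$. Let $\tilde y$ agree with $y^c$ on cell $c$ for $1\le c\le J$, and vanish elsewhere. Then
$$y_i^c=a_i\mathbf 1\{u(i)<c\}+\tilde y_i\mathbf 1\{u(i)=c\}+a_i'\mathbf 1\{u(i)>c\}.$$
As functions of $u(i)-c$, these are indicators of arcs in $\mathbb Z/(2J+1)\mathbb Z$. Their Fourier coefficients have absolute sum $O(\log J)$. Thus $y^c=\sum_\nu\lambda_\nu(c)w_\nu$, where the complex vectors $w_\nu$ are bounded by $A$, neither $w_\nu$ nor $|\lambda_\nu(c)|$ depends on $c$, and $\sum_\nu|\lambda_\nu(c)|=O(\log J)$. The same is true of $z^c$.

For homogeneous $P$ of degree $s$ with form $T$, write $P(y^c)-P(z^c)$ as a sum of $s$ terms $T(y^c-z^c,\cdot,\dots,\cdot)$ whose other arguments are $y^c$ or $z^c$. Insert the expansions in those arguments. The vectors $y^c-z^c$ have disjoint supports. Multiplying them by suitable complex phases and adding, we get
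$$\sum_c|T(y^c-z^c,w_2,\dots,w_s)|\le C_{k,A}\|P\|_\infty$$
for any fixed $w_2,\dots,w_s$ bounded by $A$. Summation over the Fourier indices proves the lemma. □

**THEOREM 5.1.** *Let $k\ge2$ be even, $k\alpha<1/2$, $0<v<D_k$ and $\eta>0$. For some finite $w$ there are uniformly bounded $w$-dependent sequences $G,G'$ on $\mathbb Z$ with $[G],[G']\le1+\eta$ and*
$$EP(G)=E\,H_vP(G')$$
*for every $P\in\mathcal P_{k+1}$ in finitely many coordinates.*

**PROOF.** Assume $\eta\le1$. Take $R$ from Lemma 5.2 and an integer $q$ with $2Rq^{-\alpha}\le\eta$. Divide $\mathbb Z$ into consecutive *zones*, each made of $J$ cells of length $2q+1$. Independently in each zone, select a cell uniformly at random, and call its center a *junction*. Put
$$\tau_i=\min\{1,\ q^{-1}\operatorname{dist}(i,\text{junctions})\}.$$

On the union of zones $b-1$ and $b$, place copies $X^{(b)},X'^{(b)}$ of the vectors of Lemma 5.2, independently for different $b$ and independently of the junctions. Between the junctions of these two zones set
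$$\tilde G_i=\tau_iX_i^{(b)},\qquad\tilde G_i'=\tau_iX_i'^{(b)}.$$
At lag $d$, an increment within one piece is at most $(1+\eta)d^\alpha+R\min(1,d/q)$. An increment across a junction is at most $2R\min(1,d/q)$. Hence $[\tilde G],[\tilde G']\le1+2\eta$. Both sequences are symmetric, and their restrictions to successive zones are 1-dependent.

Conditioning on the junctions shows that
$$\tilde G\equiv\tilde G'+\sqrt v\,\tau\xi,$$
with coordinatewise multiplication. Let $\mathcal I$ be a union of at most $k$ consecutive zones. On $\mathcal I$, replace $\tau\xi$ by $\xi$ one zone at a time. At each step condition on everything except the cell selected in that zone, and apply Lemma 5.3. For $P\in\mathcal P_k$ in the coordinates of $\mathcal I$, this gives
$$|EP(\tilde G)-EP(\tilde G'+\sqrt v\,\xi)|\le C_{k,R}J^{-1}(\log J)^k\|P\|_\infty.$$
Fix $J$ so large that Lemma 5.1 applies in the maximum norm. We obtain symmetric vectors $\zeta_{\mathcal I},\zeta'_{\mathcal I}$, supported on $\mathcal I$ and bounded by $\eta$, such that
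$$\tilde G+\zeta_{\mathcal I}\equiv\tilde G'+\sqrt v\,\xi+\zeta'_{\mathcal I}\qquad\text{on }\mathcal I. \tag{5.4}$$

Take all these corrections independent. With $|\mathcal I|$ denoting the number of zones, define
$$G=\tilde G+\sum_{|\mathcal I|=k}\zeta_{\mathcal I}+\sum_{|\mathcal I|=k-1}\zeta'_{\mathcal I},\qquad G'=\tilde G'+\sum_{|\mathcal I|=k}\zeta'_{\mathcal I}+\sum_{|\mathcal I|=k-1}\zeta_{\mathcal I}.$$
Each coordinate receives $2k-1$ corrections. The sequences are thus bounded, symmetric and finitely dependent, and $[G],[G']\le1+4k\eta$.

The multi-indices $\nu$ of the monomials in $\mathcal P_k$ form a downward closed set. Hence $\equiv$ is equivalent to equality of the joint cumulants with these multi-indices. Let $\Delta_\nu$ be the cumulant of $\tilde G'+\sqrt v\,\xi$ minus that of $\tilde G$. By (5.4), the cumulant of $\zeta_{\mathcal I}$ minus that of $\zeta'_{\mathcal I}$ is $\Delta_\nu$ if $\nu$ is supported in $\mathcal I$. Otherwise it is zero.

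If the zones met by $\nu$ are not consecutive, then $\Delta_\nu=0$ by independence. If they form a run of $s\le k$ zones, the run lies in $k-s+1$ unions of length $k$ and in $k-s$ unions of length $k-1$. The cumulant of $G$ minus that of $G'+\sqrt v\,\xi$ is then
$$-\Delta_\nu+(k-s+1)\Delta_\nu-(k-s)\Delta_\nu=0.$$
This proves the asserted identity through degree $k$. For monomials of the odd degree $k+1$, both sides vanish by symmetry. Finally, replace $\eta$ by $\eta/(4k)$. □

It remains to pass from moments to likelihoods. The induction below is a one-dimensional form of the zero-free argument associated with the Lovász local lemma; compare Scott and Sokal (2005). The family $\pi$ is that of Section 3.3.

**LEMMA 5.4.** *Let $X,X'$ be $w$-dependent vectors of length $N\le n$, bounded by $R$, where $w\ge1$ and $R$ are fixed. Let $u\in[0,1]^N$, and suppose that $EP(X)=E\,H_uP(X')$ for all $P\in\mathcal P_{k+1}$. For $0<\delta=O(n^{-\alpha})$ put*
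$$P_0=E\bigotimes_i\pi(\delta X_i,V_0),\qquad P_1=E\bigotimes_i\pi(\delta X_i',V_0+\delta^2u_i).$$
*There is a constant $C$, independent of $n,N,u,X,X'$, such that with $\Gamma=CN\delta^{2k+4}$,*
$$\int\min(dP_0,dP_1)\ge\max\{\tfrac12e^{-\Gamma},\,1-\Gamma^{1/2}\}-o(1).$$

**PROOF.** For small $z$, the density of $\pi(zx,V_0+z^2u)$ with respect to $\pi_0=\pi(0,V_0)$ is
$$1+\sum_{s=1}^rz^s(H_ux^s)\,e_s(y), \tag{5.5}$$
with fixed polynomials $e_s$. In case (F) this is immediate from the three masses. In case (N) it is the Hermite expansion. In that case the explicit normal density also shows that, for small complex $z$, (5.5) differs from one by at most
$$\exp\{C|z|(1+|y|)+C|z|^2y^2\}-1.$$

In case (N), merge all values $|y|>\log n$ into one point. This changes the affinity by $o(1)$, and replaces (5.5) and the $e_s$ by their conditional means under $\pi_0$ at that point. In both cases, for any $\epsilon>0$ there is then $c>0$ such that (5.5) is analytic and within $\epsilon$ of one on $|z|\le z_0=c/\log n$, for every $y$. Choose $\epsilon$ with $\epsilon w2^w\le1/3$.

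Fix $y_1,\dots,y_N$. Write $1+a_i$ for (5.5) at $x=X_i$, $u=0$, $y=y_i$. Put
$$Z_i(z)=E\prod_{j\le i}(1+a_j),\qquad Z_i=1\ \text{ for }i\le0.$$
Expand the product and split off the last cluster of indices. By $w$-dependence,
$$Z_i=Z_{i-1}+\sum_SE\Big(\prod_{j\in S}a_j\Big)Z_{\min S-w-1},$$
where $S$ has largest element $i$ and successive gaps at most $w$.

We claim that $q_i=Z_i/Z_{i-1}$ satisfies $|q_i-1|\le1/2$ on $|z|\le z_0$. If this holds before $i$, then $|Z_{\min S-w-1}/Z_{i-1}|\le2^{w|S|}$. There are at most $w^{s-1}$ sets $S$ of size $s$, so
$$|q_i-1|\le\sum_{s\ge1}(\epsilon w2^w)^s\le\tfrac12.$$
This proves the claim. Define $Z_i'$ and $q_i'$ from $X'$ and $u$ in the same way. At $z=\delta$, the functions $q_i,q_i'$ are the conditional densities of the $i$th observation given its predecessors.

By (5.5), the coefficient of $z^s$ in $Z_i-Z_i'$ is
$$\sum_{|\nu|=s}\{EX^\nu-E(H_ux^\nu)(X')\}\prod_je_{\nu_j}(y_j),$$
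where $\nu$ is supported in $\{1,\dots,i\}$, $\nu_j\le r$ and $e_0=1$. It vanishes for $s\le k+1$. Therefore
$$q_i-q_i'=d_iz^{k+2}+O(z^{k+3}),$$
where $d_i$ is the part of the sum for $s=k+2$ with $\nu_i>0$.

If the support of such a $\nu$ has a gap exceeding $w$, both moments factor into moments of lower order, and their difference is zero. Thus $d_i$ is a sum of boundedly many products of the $e_s$, with bounded coefficients, involving only the last $(k+2)w$ observations. Since all conditional densities are at most $3/2$, we have $E_{P_0}\int d_i^2\,d\pi_0(y_i)\le C$.

By Cauchy's estimate, the remaining terms of $q_i-q_i'$ at $z=\delta$ total at most $2(\delta/z_0)^{k+3}$, which is at most $\delta^{k+2}$ for large $n$. The chain rule now bounds the Kullback–Leibler divergence of the merged laws by
$$\sum_iE_{P_0}\int\frac{(q_i-q_i')^2}{q_i'}\,d\pi_0(y_i)\le CN\delta^{2k+4}.$$
Two laws with divergence at most $\Gamma$ have affinity at least $\frac12e^{-\Gamma}$ and at least $1-(\Gamma/2)^{1/2}$ [Tsybakov (2009), Section 2.4]. This proves the lemma. □
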